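# Obstructive Local Minima of Asymptotic Log-Det Minimization in Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

For a rank-one matrix without zero entries that is sampled on a connected pattern, the global minimizers of the log-det functions converge to that matrix as the smoothing parameter tends to zero. We show that iteratively reweighted least squares (IRLS-0) can miss it for *all sufficiently slow* decreases of this parameter from a large initial value. For every odd $n\ge 3$, there are a connected pattern and an open set of rank-one $n\times n$ matrices for which the iterates keep $(n+1)/2$ singular values bounded away from zero. On suitable block patterns, which observe a fixed fraction of every row and column, recovery fails for every rank-one sign matrix. For spanning trees, the patterns with the fewest possible samples, we locate the exact border. If the diameter is at most four, IRLS-0 with weights on the appropriate side recovers every rank-one matrix without zero entries, for every schedule that tends to zero. If it is at least five, all sufficiently slow schedules fail on an open set. The negative results hold for left, right and both-sided weights.

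**Keywords:** matrix completion, log-det function, iteratively reweighted least squares, local minima, lower bounds

## 1. Introduction

Matrix completion asks for a matrix of lowest rank with prescribed entries $y\in\mathbb R^\Omega$ on a pattern $\Omega\subset\{1,\dots,n\}\times\{1,\dots,m\}$. Let $\mathcal L$ be the associated sampling operator. The log-det approach (Fazel et al., 2003; Mohan and Fazel, 2012) minimizes

$$f_\gamma(X):=\log\det(XX^T+\gamma I)\quad\text{over }\mathcal L^{-1}(y),\qquad \gamma\searrow0 .$$

We take $y=\mathcal L(X^{(\rm true)})$ for a rank-one matrix without zero entries, and regard $\Omega$ as a bipartite graph on the rows and columns. If this graph is connected, then $X^{(\rm true)}$ is the only rank-one completion, and it can be read off along a spanning tree (cf. Király et al., 2015).

### 1.1 Local Minima Opposed to Discretization

By Theorem 1 and Corollary 2 of Krämer (2025), the global minimizers of $f_\gamma$ then converge to $X^{(\rm true)}$. That work distinguishes two reasons why an algorithm may nevertheless fail: obstructive local minima, and a too fast decrease of $\gamma$. Its examples and experiments indicate that the second is often mistaken for the first, and it asks in which cases local minima truly obstruct.

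Exhibiting a local minimizer does not settle this question, because the iterates may never approach it (Example 14). One has to follow them from large $\gamma$ all the way to zero. Doing so gives three results.

1. For odd $n$ and suitable rank-one data, all slow runs of a large class of descent methods end at rank at least $(n+1)/2$ (Theorem 10). For such runs, the trivial approximation ratio $n$ thus cannot be improved by more than a factor of two.
2. On suitable block patterns, slow IRLS-0 fails even for perfectly incoherent matrices with a constant fraction of each row and column observed (Theorem 12).
3. A spanning tree admits data on which all slow runs fail if and only if its diameter is at least five (Theorem 13).

### 1.2 Related Approaches

For the convex nuclear norm, IRLS converges globally under a null space property (Fornasier et al., 2011), with rates due to Kümmerle et al. (2026). For log-det, Kümmerle and Verdun (2021) prove local quadratic convergence under random sampling and incoherence.

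Factorized objectives have no spurious local minima for incoherent positive semidefinite matrices, given enough random samples and a regularizer (Ge et al., 2016). On easily solvable deterministic instances, they can have exponentially many (Yalçın et al., 2021). The latter result concerns a fixed landscape with prescribed rank, whereas here the rank is free and the landscape is deformed starting from a convex one. Rank-one completion itself is solved by the second Lasserre relaxation (Cosse and Demanet, 2021).

The closest earlier construction is Example 15 of Krämer (2025), in which two diagonal entries merge into a rank-one matrix as $\gamma$ decreases. There, the merging solves the problem. We arrange for the same merging to lead away from the solution. We also use classical ideas from path following (Allgower and Georg, 1990), perturbed pitchfork bifurcations (Golubitsky and Schaeffer, 1979), successive regression for missing data (Anderson, 1957) and contraction of positive cones (Birkhoff, 1957).

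### 1.3 Organization of the Paper

Section 2 gives a general criterion for slow runs to be trapped. Sections 3 to 5 derive the three results. Lemmas are proved in Appendix A. All matrix norms are Frobenius norms, and $\sigma_j:=0$ for $j>\min(n,m)$.

## 2. Slowly Discretized Asymptotic Minimization

### 2.1 Slow Runs and IRLS-0

With $P:=XX^T+\gamma I$ and $Q:=X^TX+\gamma I$, let

$$G_\gamma(X):=\tfrac12\nabla f_\gamma(X)=P^{-1}X=XQ^{-1}.$$

Let $R_\gamma(X)$ be $G_\gamma(X)$ with its entries in $\Omega$ set to zero. The stationary points within $\mathcal L^{-1}(y)$ are the zeros of $R_\gamma$.

**Definition 1.** An *$(\alpha,\nu,\Gamma)$-run* consists of parameters $\gamma^{(i)}\to0$ with $\gamma^{(0)}\ge\Gamma$ and $\nu\gamma^{(i)}\le\gamma^{(i+1)}\le\gamma^{(i)}$, and of iterates $X^{(i)}\in\mathcal L^{-1}(y)$. Here $X^{(0)}$ is the zero-filled matrix, and for $\gamma=\gamma^{(i)}$,

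- (D1) $f_\gamma(X^{(i+1)})\le f_\gamma(X^{(i)})-\alpha\gamma\|R_\gamma(X^{(i)})\|^2$,
- (D2) $f_\gamma\le f_\gamma(X^{(i)})$ on the segment from $X^{(i)}$ to $X^{(i+1)}$.

A statement holds for *all slow runs* if, for each $\alpha\in(0,1]$, there are $\nu\in(0,1)$ and $\Gamma>0$ such that it holds for every $(\alpha,\nu,\Gamma)$-run. These thresholds may depend on the data and on the tolerances in the statement.

The zero-filled matrix is the canonical start of Krämer (2025, Proposition 14). A run may wait arbitrarily long at each value of $\gamma$. The IRLS-0 update is

$$X^+:=\operatorname*{argmin}_{X'\in\mathcal L^{-1}(y)}\langle X',P^{-\theta}X'Q^{\theta-1}\rangle,$$

with *left* ($\theta=1$), *right* ($\theta=0$) or *both-sided* ($\theta=\frac12$) weights.

**Lemma 2.** *All three versions of IRLS-0 satisfy (D1) with $\alpha=1$, and (D2).*

### 2.2 Branches of Local Minimizers

**Definition 3.** A *branch* on $[\bar\gamma,\infty]$, $\bar\gamma>0$, is a continuous map $\gamma\mapsto X(\gamma)\in\mathcal L^{-1}(y)$ such that $X(\infty)$ is the zero-filled matrix and every other $X(\gamma)$ is a stationary point of $f_\gamma|_{\mathcal L^{-1}(y)}$ with positive definite Hessian.

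A matrix $Z$ of rank $\rho\ge1$ is a *trap* if it is a strict local minimizer of $\operatorname{vol}_\rho:=\sigma_1\cdots\sigma_\rho$ among the rank-$\rho$ matrices that agree with $Z$ on $\Omega$.

The function $\Phi_\gamma(X):=\gamma\log\det(I+XX^T/\gamma)$ is analytic in $(X,1/\gamma)$, including at $\Phi_\infty(X)=\|X\|^2$. By compactness and the implicit function theorem, a branch therefore persists, and moves continuously, under small changes of $y$.

**Lemma 4.** *Given a branch on $[\bar\gamma,\infty]$ and $\delta>0$, all slow runs satisfy $\|X^{(i)}-X(\gamma^{(i)})\|\le\delta$ as long as $\gamma^{(i)}\ge\bar\gamma$.*

**Lemma 5.** *Enlarge a completion problem by rows and columns in which all observed entries are zero. Then branches and traps, padded with zeros, remain branches and traps.*

**Lemma 6.** *Let $\Omega'\subset\Omega$. Assume that no $\Lambda\neq0$ supported on $\Omega'$ satisfies both $\Lambda Z^T=0$ and $Z^T\Lambda=0$. Then there is $C_1$ such that, for all $X$ near $Z$ and all $\gamma>0$,*

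$$\|G_\gamma(X)\|\le C_1\big(1+\|G_\gamma(X)|_{(\Omega')^c}\|\big).$$

*The assumption holds if $\Omega'$ is a tree on which $Z$ has no zero entry.*

### 2.3 Confinement as $\gamma\searrow0$

The threshold $\nu$ in Lemma 4 depends on $\bar\gamma$, so the final phase needs its own argument. It will be important that $\bar\gamma$ and $\delta'$ below do not depend on the constant $C$.

**Proposition 7.** *Let $Z$ be a trap, and let $Z(\gamma)=Z+O(\gamma)$ agree with $Z$ on $\Omega$. For all $\delta,C_0>0$ there are $\bar\gamma\in(0,1)$ and $\delta'>0$ with the following property. Suppose that $y$ has a branch on $[\bar\gamma,\infty]$ with $\|X(\bar\gamma)-Z(\bar\gamma)\|<\delta'$, and that for some $C$,*

$$\|G_\gamma(X)\|\le C_0+C\|R_\gamma(X)\|\quad\text{for all } X\in\mathcal L^{-1}(y),\ \|X-Z\|\le\delta,\ \gamma\le1. \tag{1}$$

*Then all slow runs satisfy $\|X^{(i)}-Z\|\le\delta$ for all large $i$.*

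**Proof** Let $\rho=\operatorname{rank}Z$, $E_*:=2\log\operatorname{vol}_\rho(Z)$ and

$$E_\gamma(X):=f_\gamma(X)-(n-\rho)\log\gamma=\sum_{j\le\rho}\log(\sigma_j^2+\gamma)+\sum_{j>\rho}\log(1+\sigma_j^2/\gamma).$$

Let $\mathcal B$ be the closed $\delta$-ball around $Z$. After shrinking $\delta$, we have $2\log\operatorname{vol}_\rho\ge E_*-\frac1{10}$ on $\mathcal B$, and the strict minimality of $Z$ holds throughout $\mathcal B$. There is $\kappa\in(0,\frac1{10})$ such that

$$E_\gamma(X)\ge E_*+3\kappa\quad\text{if } X\in\partial\mathcal B,\ \|\mathcal L(X-Z)\|\le\kappa,\ \gamma\le\kappa. \tag{2}$$

Otherwise, counterexamples for $\kappa\to0$ would accumulate at a rank-$\rho$ matrix in $\partial\mathcal B$ that agrees with $Z$ on $\Omega$ and has no larger volume.

Choose $\bar\gamma\le\kappa/2$ so small that $16C_0^2\bar\gamma\le\kappa$, that $Z(\bar\gamma)$ is interior to $\mathcal B$, and that $E_{\bar\gamma}(Z(\bar\gamma))<E_*+\kappa$. This is possible since $\sigma_{\rho+1}(Z(\gamma))=O(\gamma)$. Choose $\delta'\le\kappa$ so that $X(\bar\gamma)$ inherits the last two properties.

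Let $i_0$ be the last index with $\gamma^{(i_0)}\ge\bar\gamma$. For slow runs, $\gamma^{(i_0)}\le\bar\gamma/\nu\le2\bar\gamma$, and Lemma 4 shows that $X^{(i_0)}$ is interior to $\mathcal B$ with $E_{\gamma^{(i_0)}}(X^{(i_0)})<E_*+\kappa$. We claim that for all $i>i_0$,

$$X^{(i)}\in\mathcal B,\qquad E_{\gamma^{(i-1)}}(X^{(i)})\le E_*+\kappa+8C_0^2\big(\gamma^{(i_0)}-\gamma^{(i-1)}\big). \tag{3}$$

The right-hand side is at most $E_*+2\kappa$. The case $i=i_0+1$ follows from (D2) and (2).

Assume (3), and write $X=X^{(i)}$, $\gamma'=\gamma^{(i-1)}$, $\gamma=\gamma^{(i)}$. If $n\log(1/\nu)<\kappa$, then $E_\gamma(X)<E_*+3\kappa$. Hence $X^{(i+1)}\in\mathcal B$ by (D2) and (2). As $3\kappa+\frac1{10}<\log2$, we also obtain $\sigma_j^2\le\gamma$ for $j>\rho$. The singular values of $G_\gamma(X)$ are $\sigma_j/(\sigma_j^2+\gamma)$, so $\sum_{j>\rho}\sigma_j^2\le4\gamma^2\|G_\gamma(X)\|^2$. With (1),

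$$E_\gamma(X)-E_{\gamma'}(X)\le\Big(\frac1\gamma-\frac1{\gamma'}\Big)\sum_{j>\rho}\sigma_j^2\le8C_0^2(\gamma'-\gamma)+8C^2(1-\nu)\gamma\|R_\gamma(X)\|^2 .$$

If $8C^2(1-\nu)\le\alpha$, the decrease (D1) absorbs the last term. This proves (3) for $i+1$. ∎

By (2), the ball $\mathcal B$ contains a local minimizer of $f_{\gamma^{(i)}}|_{\mathcal L^{-1}(y)}$ for every $i\ge i_0$. The confinement is thus a feature of the landscape, and it is not caused by stagnation.

## 3. A Linear Rank Gap

### 3.1 Bordered Matrices

All our constructions have the form

$$X=\begin{pmatrix}A&b^T&s\\ x&Y&c\\ t&z^T&D\end{pmatrix},\qquad B:=\begin{pmatrix}b^T&s\\ Y&c\end{pmatrix}. \tag{4}$$

The scalars $A,D$ and the vectors $b,c$ are observed, while $s,t,x,z$ are missing. The square block $Y$ may itself have missing entries.

**Lemma 8.** *(i) For fixed $Y$, $s$ and $\gamma>0$, the function $(x,t,z)\mapsto f_\gamma(X)$ has the unique minimizer*

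$$x=\frac{A(Yb+sc)}{\gamma+\|b\|^2+s^2},\qquad (t,z^T)=\frac{D\big(s(A,b^T)+c^T(x,Y)\big)}{\gamma+\|c\|^2+s^2}, \tag{5}$$

*at which its Hessian is positive definite. The minimum is $\log\gamma+g_\gamma(Y,s)$, where*

$$g_\gamma(Y,s)=f_\gamma(Y)+\log\big((s-s_*)^2+\omega\big)+\log\Big(1+\frac{A^2}{\gamma+\|b\|^2+s^2}\Big)+\log\Big(1+\frac{D^2}{\gamma+\|c\|^2+s^2}\Big),$$

$$s_*=c^TG_\gamma(Y)b,\qquad\omega=\gamma\big(1+b^T(Y^TY+\gamma I)^{-1}b\big)\big(1+c^T(YY^T+\gamma I)^{-1}c\big).$$

*(ii) If $s\ne0$ and $\operatorname{rank}X=\operatorname{rank}B=\rho$, then*

$$\operatorname{vol}_\rho(X)^2\ge\operatorname{vol}_\rho(B)^2\Big(1+\frac{A^2}{\|b\|^2+s^2}\Big)\Big(1+\frac{D^2}{\|c\|^2+s^2}\Big),$$

*with equality exactly if (5) holds with $\gamma=0$.*

In particular, nondegenerate local minimizers of $g_\gamma$ yield nondegenerate local minimizers of $f_\gamma$.

### 3.2 Nested Borders

For $n=2k+1$, we observe the upper triangle except for its off-diagonal entries on the antidiagonal:

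$$\Omega_k:=\{(i,i)\mid 1\le i\le n\}\cup\{(i,j)\mid i<j,\ i+j\ne n+1\}.$$

This is the pattern of (4) when $Y$ carries $\Omega_{k-1}$, and it is connected. Let $J_k$ have ones on the antidiagonal except in the center, and zeros elsewhere. We set

$$Z_k(\gamma):=I+\sqrt{\max(1-\gamma,0)}\,J_k,\qquad Z_k:=I+J_k .$$

The nonzero singular values of $Z_k$ are $2$, taken $k$ times, and $1$.

**Proposition 9.** *For all $k\ge0$, $\bar\gamma\in(0,1)$ and $\delta'>0$, there is $u\in\mathbb R^{n}_{>0}$ such that the data $(u_i/u_j)_{(i,j)\in\Omega_k}$ have a branch on $[\bar\gamma,\infty]$ with $\|X(\bar\gamma)-Z_k(\bar\gamma)\|<\delta'$.*

**Proof** The case $k=0$ is trivial. Let $u$ and the branch $Y(\gamma)$ be given for $k-1$ and $\delta'/2$, and put $Y^{(\rm true)}=(u_i/u_j)_{i,j}$. We extend $u$ to $(\eta,u,1/\eta)$. In (4), this means $A=D=1$, $b_j=\eta/u_j$ and $c_i=\eta u_i$.

*Reduction to one variable.* The function $g_\gamma$ is analytic in $\tau:=\eta^2$. At $\tau=0$ it equals

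$$f_\gamma(Y)+2\log(1+\zeta)-\log\zeta,\qquad\zeta:=\gamma+s^2 .$$

Let $(\gamma,s)\in[\bar\gamma,2]\times[0,2]$ and let $\tau$ be small. The implicit function theorem provides a nondegenerate local minimizer $Y(\gamma)+O(\tau)$ in the missing entries of $Y$, smooth in $(\gamma,s,\tau)$. Call the resulting value $\hat g(s)$. All estimates below are uniform in $(\gamma,s)$.

*The bias at $s=0$.* By stationarity, $G_\gamma(Y(\gamma))$ is supported on $\Omega_{k-1}$, where $Y(\gamma)$ and $Y^{(\rm true)}$ agree. Therefore

$$s_*=\tau\langle G_\gamma(Y(\gamma)),Y^{(\rm true)}\rangle+O(\tau^2)=\tau\sum_j\frac{\sigma_j(Y(\gamma))^2}{\sigma_j(Y(\gamma))^2+\gamma}+O(\tau^2).$$

So $a:=-\hat g'(0)=2s_*/(s_*^2+\omega)$ lies between two positive multiples of $\tau$.

*Nondegeneracy.* Write $\hat g'(s)=-a+s\varphi(s)$. In the $C^1$ sense,

$$\varphi(s)=\varphi_0(\zeta)+O(\tau),\qquad\varphi_0(\zeta)=\frac{2(\zeta-1)}{\zeta(\zeta+1)},\qquad\varphi_0'(\zeta)=\frac{2(1+2\zeta-\zeta^2)}{\zeta^2(\zeta+1)^2}.$$

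Let $s\in(0,2]$ be a zero of $\hat g'$. If $\zeta\le2$, then $\varphi_0'(\zeta)$ is bounded below by a positive constant, and

$$\hat g''(s)=a/s+2s^2\varphi_0'(\zeta)+O(\tau s)>0 .$$

Indeed, the second term dominates the error unless $s=O(\tau)$, and in that case the first term does. If $\zeta>2$, then $\varphi(s)$ is bounded below by a positive constant. Hence $s=O(\tau)$ and $\hat g''(s)=\varphi(s)+O(\tau)>0$.

Since $\hat g'(0)<0<\hat g'(2)$, there is exactly one zero $s(\gamma)\in(0,2)$. It is nondegenerate, and thus continuous in $\gamma$. It satisfies $s\varphi_0(\zeta)=O(\tau)$ and $\varphi_0(\zeta)\ge-O(\tau)$, so $s(\gamma)\to\sqrt{\max(1-\gamma,0)}$ as $\tau\to0$.

*Completing the branch.* For $\eta=0$, the matrices $\operatorname{diag}(1,Y(\gamma),1)$ form a branch on $[2,\infty]$, because $\varphi_0(\gamma)>0$ for $\gamma\ge2$. This branch persists for small $\eta$, and by local uniqueness it meets the piece above at $\gamma=2$. Finally, (5) gives $x,z\to0$ and $s,t\to\sqrt{1-\bar\gamma}$ at $\gamma=\bar\gamma$ as $\eta\to0$. ∎

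### 3.3 Main Theorem

**Theorem 10.** *Let $n=2k+1\ge3$ and $\delta\in(0,\frac12]$. There is a nonempty, relatively open set of positive rank-one $n\times n$ matrices such that, given their entries on $\Omega_k$, all slow runs satisfy*

$$\|X^{(i)}-Z_k\|\le\delta,\quad\text{and hence}\quad\tfrac12\le\sigma_{(n+1)/2}(X^{(i)})\le\sigma_1(X^{(i)})\le\tfrac52,$$

*for all large $i$.*

**Proof** We first show by induction that $Z_k$ is a trap, which is trivial for $k=0$. Let $X$ be near $Z_k$, have rank $k+1$, and agree with $Z_k$ on $\Omega_k$. Then $A=D=1$ and $b=c=0$. By semicontinuity, $\operatorname{rank}B=1+\operatorname{rank}Y\ge k+1$, so equality holds. Lemma 8(ii) yields

$$\operatorname{vol}_{k+1}(X)\ge(s+1/s)\operatorname{vol}_k(Y)\ge2\operatorname{vol}_k(Z_{k-1})=\operatorname{vol}_{k+1}(Z_k).$$

Equality forces $Y=Z_{k-1}$, $s=1$ and (5), that is, $X=Z_k$.

Next, let $\Lambda$ be supported on $\Omega_k$ with $Z_k^T\Lambda=0$ and $\Lambda Z_k^T=0$. Reversing the order of its rows, or of its columns, changes its sign. Its middle row and column thus vanish. Every other entry equals, up to sign, an entry of the lower left $k\times k$ block, which is unobserved. So $\Lambda=0$.

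After shrinking $\delta$, Lemma 6 gives (1) with $C_0=C=C_1$ for all data. Take $\bar\gamma$ and $\delta'$ from Proposition 7, applied to $Z_k(\gamma)$. Proposition 9 supplies rank-one data with the required branch, and this requirement is open in $y$. ∎

## 4. Incoherent and Densely Sampled Matrices

The matrices in Theorem 10 have entries of very different sizes. For a failure at rank two, this imbalance can be moved entirely into the pattern.

**Lemma 11.** *Consider (4) of size $3\times3$, with $Y=e$ observed and $A,b,e,c,D>0$. Assume, for some $K\ge1$,*

$$\max(b,c,bc/e)\le1,\qquad A,D\in[L,KL],\qquad L\ge12K^2 .$$

*Then there is a map $\gamma\mapsto Z(\gamma)$ that is a branch on every $[\bar\gamma,\infty]$ and satisfies $Z(\gamma)=Z+O(\gamma)$ for a trap $Z$ of rank two. If also $e\le1$, then $\|Z\|\le C(K)L$.*

For $h,N\in\mathbb N$ and $n=m=(N+2)h$, split the rows into groups of sizes $h,h,Nh$ and the columns into groups of sizes $Nh,h,h$. Let $\Omega_{N,h}$ consist of the five blocks marked in

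$$\begin{pmatrix}*&*&?\\ ?&*&*\\ ?&?&*\end{pmatrix}.$$

This pattern is connected and contains at least a fraction $1/(N+2)$ of each row and column. For $h=1$ it is a spanning tree.

**Theorem 12.** *Let $X^{(\rm true)}\neq0$ have rank one, with entries whose moduli differ by at most a factor $K$, and let it be sampled on $\Omega_{N,h}$ with $N\ge144K^6$. Then there is a rank-two completion $Z$ with*

$$\|Z\|\le C'(K)\,N^{-1/2}\,\|X^{(\rm true)}\|$$

*such that, for each $\delta>0$, all slow runs of the three versions of IRLS-0 eventually remain within $\delta$ of $Z$.*

*If instead $X^{(\rm true)}=uv^T$ has independent standard normal factors and $h$ is fixed, such a confinement to a rank-two completion holds with probability tending to one as $N\to\infty$.*

**Proof** Orthogonal transformations within the groups preserve the pattern and commute with IRLS-0. We use them to turn each of the six parts of the factors into a positive multiple of a first unit vector. The data then vanish outside a $3\times3$ core of the form (4). The numbers $A,b,e,c,D$ and $bc/e$ are the norms of the corresponding blocks of $X^{(\rm true)}$.

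Changing the sign of a row or column outside the core preserves the data and the start. All iterates therefore vanish outside the core, and they form a run of the core problem.

Rescale the data, and $\gamma$ accordingly, so that the entries of $X^{(\rm true)}$ have moduli in $[1/(Kh),1/h]$. Lemma 11 then applies with $L=\sqrt N/K$ and $e\le1$. Lemma 6 gives (1), since the core pattern is a path, and Proposition 7 gives the confinement. The norm bound follows from $\|X^{(\rm true)}\|\ge AD/e\ge L^2$.

For normal factors, rescale by $\beta:=\max(b,c,bc/e)$, whose law does not depend on $N$. The ratio $\max(A,D)/\min(A,D)$ is bounded in probability, while $\min(A,D)/\beta\to\infty$ in probability. So Lemma 11 applies with probability tending to one. ∎

For instance, recovery fails for every rank-one sign matrix of size $146h$ sampled on $\Omega_{144,h}$. By Lemma 5, the branch that is followed consists of nondegenerate local minimizers of the full problem, so the symmetry used in the proof does not conceal a saddle point.

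## 5. Sampling at the Theoretical Minimum

Spanning trees have $n+m-1$ edges, which is the dimension of the variety of matrices of rank at most one. Their nonzero edge values parametrize the rank-one matrices without zero entries.

**Theorem 13.** *Let $\Omega$ be a spanning tree.*

*(i) If its diameter is at most four, then a column or a row is fully observed. Use left weights in the first case and right weights in the second. Then IRLS-0 from the zero-filled start recovers every rank-one matrix without zero entries, for every positive sequence $\gamma^{(i)}\to0$.*

*(ii) If its diameter is at least five, there is a nonempty, relatively open set of rank-one matrices without zero entries for which all slow runs satisfy $\liminf_i\sigma_2(X^{(i)})>0$.*

**Proof** (i) Some vertex has distance at most two from all others. After transposing and permuting, it is the first column. This column is then fully observed, and every other column has exactly one observation. After sign changes, $X^{(\rm true)}=uv^T$ with $u,v>0$.

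A column observed in row $l$ is updated to a positive multiple of

$$Pe_l=\gamma e_l+u_lv_1^2\,u+\sum_{j\ge2}X_{lj}\,Xe_j .$$

So all iterates after the start are entrywise positive. For $w>0$, let $\operatorname{osc}(w):=\max(w/u)/\min(w/u)-1$, with entrywise division. Let $\epsilon^{(i)}$ be the largest oscillation of a column of $X^{(i)}$, $i\ge1$.

Divide the last sum in the display by $u$, and let $q\ge0$ be the smallest entry of the result. Its largest entry is at most $(1+\epsilon^{(i)})q$. With $a:=u_lv_1^2$, it follows that

$$\operatorname{osc}(Pe_l)\le\frac{a}{a+q}\cdot\frac{\gamma^{(i)}}{u_l^2v_1^2}+\frac{q}{a+q}\,\epsilon^{(i)} .$$

This is a convex combination, so $\epsilon^{(i)}$ remains bounded. Each column has one correct entry, so all entries of $X^{(i)}$ are within a factor $1+\epsilon^{(i)}$ of the true ones. Hence $q$ remains bounded as well. We obtain $\epsilon^{(i+1)}\le\lambda\epsilon^{(i)}+C\gamma^{(i)}$ with constants $\lambda<1$ and $C$. Thus $\epsilon^{(i)}\to0$ and $X^{(i)}\to X^{(\rm true)}$.

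(ii) A path with five edges spans a $3\times3$ core with the pattern of Lemma 11. Put $A=D=12$ and $b=e=c=1$ on this path, and zero on all other edges. By Lemmas 11 and 5, we obtain a branch $Z(\gamma)$ and a rank-two trap $Z$ for the whole tree. It remains to make the other data nonzero while keeping the constant $C_0$ in (1) fixed.

Choose $\delta<\min(1,\sigma_2(Z))$ so that Lemma 6, with $\Omega'$ the core path, applies on the $\delta$-ball around $Z$. Put $M:=\max(n,m)(\|Z\|+1)^2$. The core edges have *depth* zero. The depth of any other edge is the distance of its outer endpoint from the core. Take

$$\eta_0=\tfrac12,\qquad 0<\eta_p\le\eta_{p-1}^3/(2+M)\quad(p\ge1).$$

Consider the open set of data that are within $\eta_1$ of the values above on the core path and lie in $(\eta_p,2\eta_p)$ at depth $p\ge1$.

Let $X$ be a completion of such data in the $\delta$-ball. Write $G=G_\gamma(X)$ and $R=R_\gamma(X)$, and let $\lambda_p$ be the largest modulus of $G$ on the edges of depth $p$. Consider an edge $(l,j)$ of depth $p\ge1$ whose outer endpoint is row $l$. The identity $X=GQ$ gives

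$$X_{lj}=G_{lj}Q_{jj}+\sum_{j'\ne j}G_{lj'}Q_{j'j}.$$

Column $j$ contains an edge of depth $p-1$, so $Q_{jj}\ge\eta_{p-1}^2$. Each other position $(l,j')$ is unobserved or has depth $p+1$, and $|Q_{j'j}|\le\|X\|^2$. If the outer endpoint is a column, we argue in the same way with $X=PG$. Thus

$$\lambda_p\le\eta_{p-1}^{-2}\big(2\eta_p+M\lambda_{p+1}+M\|R\|\big),$$

where $\lambda_p=0$ beyond the largest depth. Downward induction gives $\lambda_p\le\eta_{p-1}+C'\|R\|$ for all $p\ge1$, with $C'$ depending on the $\eta_p$. Lemma 6 now yields (1) with $C_0=C_1(1+|\Omega|)$, which does not depend on them.

Take $\bar\gamma$ and $\delta'$ from Proposition 7 for this $C_0$. If $\eta_1$ is small enough, the branch on $[\bar\gamma,\infty]$ persists for all data in our set and moves by less than $\delta'$. All slow runs then end within $\delta<\sigma_2(Z)$ of $Z$. ∎

Part (i) does not rest on an absence of local minima.

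**Example 14.** The pattern of $X=\begin{pmatrix}5&2&s\\ t&2&5\end{pmatrix}$ is a path of diameter four, and

$$\det(XX^T)=4(5-s)^2+4(5-t)^2+(25-st)^2 .$$

At $s=t=-4$, the value is $729$, the gradient vanishes, and the Hessian $\begin{pmatrix}40&14\\14&40\end{pmatrix}$ is positive definite. So $f_\gamma$ has a rank-two local minimizer nearby for all small $\gamma$. Nevertheless, left-weighted IRLS-0 from the zero-filled start converges to $s=t=5$ for every positive schedule that tends to zero.

## 6. Conclusions and Outlook

Local minima can obstruct asymptotic log-det minimization already in rank-one completion, and no further slowing of a slow schedule removes the obstruction. The resulting rank can exceed half the matrix size. Neither incoherence nor a fixed sampling density prevents a failure on structured patterns. Among spanning trees, obstructions occur exactly from diameter five onward.

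Our negative results say nothing about fast schedules or uniformly random patterns, and the thresholds $\nu$ and $\Gamma$ are not explicit. It remains open whether a single uniquely completable rank-one instance can defeat all schedules at once, and whether the factor $\frac12$ in Theorem 10 is optimal.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 2** The operator $\mathcal W(H)=P^{-\theta}HQ^{\theta-1}$ satisfies $0\prec\mathcal W\preceq\gamma^{-1}$ and $\mathcal W(X)=G_\gamma(X)$. The step $X^+-X$ therefore minimizes

$$q(H):=2\langle G_\gamma(X),H\rangle+\langle H,\mathcal W(H)\rangle$$

over $\ker\mathcal L$. We recall why $f_\gamma(X+H)\le f_\gamma(X)+q(H)$ (cf. Krämer, 2025, Section 4.1). For $\theta\in\{0,1\}$, this is the concavity of $\log\det$. For $\theta=\frac12$, let

$$T(X)=\begin{pmatrix}\sqrt\gamma I&X\\-X^T&\sqrt\gamma I\end{pmatrix},\qquad S=\operatorname{diag}(P,Q)^{-1/4},\qquad U=S\,T(X+H)\,S .$$

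Since $T(X)T(X)^T=T(X)^TT(X)=\operatorname{diag}(P,Q)$, the matrix $U$ is orthogonal for $H=0$. Moreover, $\log\det T-f_\gamma$ is constant. Hence

$$f_\gamma(X+H)-f_\gamma(X)=\log|\det U|\le\tfrac12(\|U\|^2-n-m)=q(H).$$

Now (D1) follows from $q(-\gamma R_\gamma(X))\le-\gamma\|R_\gamma(X)\|^2$, and (D2) from the convexity of $q$. ∎

**Proof of Lemma 4** By compactness, there are $\mu\in(0,1]$ and $r\in(0,\delta]$ such that, for all $\gamma\in[\bar\gamma,\infty]$, the Hessian of $\Phi_\gamma|_{\mathcal L^{-1}(y)}$ is at least $2\mu$ on the ball of radius $2r$ around $X(\gamma)$. For finite $\gamma$, the gap $\Delta_\gamma:=\Phi_\gamma-\Phi_\gamma(X(\gamma))$ satisfies on this ball

$$\mu\|X-X(\gamma)\|^2\le\Delta_\gamma(X)\le\gamma^2\|R_\gamma(X)\|^2/\mu .$$

We show that $X^{(i)}$ lies in the ball for $\gamma^{(i)}$ and has gap at most $\mu r^2$, which implies the claim. For large $\Gamma$, this holds at $i=0$.

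If it holds at $i$, then (D2) keeps $X^{(i+1)}$ in the same ball, whose boundary has gap at least $4\mu r^2$. By (D1), the gap drops to at most $(1-\alpha\mu)\mu r^2$, so the distance to the center is at most $r$. As long as $\gamma^{(i+1)}\ge\bar\gamma$, the parameter $1/\gamma$ changes by at most $(1-\nu)/\bar\gamma$. For $\nu$ close to one, uniform continuity shows that the center moves by at most $r$ and the gap by at most $\alpha\mu^2r^2$. This completes the induction. ∎

**Proof of Lemma 5** Let $X_c$ be the original block of $X$. Expansion into squared minors gives

$$\det(I+XX^T/\gamma)\ge\det(I+X_cX_c^T/\gamma)+\big(\|X\|^2-\|X_c\|^2\big)/\gamma,$$

with equality if $X$ vanishes outside that block. Quadratic growth at a local minimizer is therefore preserved, which proves the claim for branches.

If $X$ has rank $\rho$ and is near a padded trap of rank $\rho$, then $X_c$ has rank $\rho$ as well. The squared volume is the sum of the squared $\rho\times\rho$ minors, so $\operatorname{vol}_\rho(X)\ge\operatorname{vol}_\rho(X_c)$. The inequality is strict if an added row or column is nonzero, because that row or column then takes part in a nonzero minor. ∎

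**Proof of Lemma 6** By injectivity and continuity, $\|\Lambda\|\le C(\|\Lambda X^T\|+\|X^T\Lambda\|)$ for all $\Lambda$ supported on $\Omega'$ and all $X$ near $Z$. Apply this to the part of $G=G_\gamma(X)$ on $\Omega'$, and use $\|GX^T\|,\|X^TG\|\le\sqrt n$.

For a tree, the diagonals of $\Lambda Z^T=0$ and $Z^T\Lambda=0$ state that the numbers $\Lambda_{ij}Z_{ij}$ sum to zero at every vertex. Removing leaves one at a time gives $\Lambda=0$. ∎

**Proof of Lemma 8** (i) Appending a column $w$ to a matrix $M$ increases $f_\gamma$ by $\log(1+w^TS^{-1}w)$, where $S=MM^T+\gamma I$. If only $w_l$ is prescribed, the quadratic form has the unique, nondegenerate minimizer $w=w_lSe_l/S_{ll}$, with value $w_l^2/S_{ll}$. The same holds for appending a row, with $S=M^TM+\gamma I$ and an additional summand $\log\gamma$.

Append to $B$ first the column $(A,x^T)^T$ and then the row $(t,z^T,D)$. The two relevant diagonal entries are $\gamma+\|b\|^2+s^2$ and $\gamma+\|c\|^2+s^2$, and the second does not depend on $x$. This yields (5) and the last two terms of $g_\gamma$.

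To compute $f_\gamma(B)$, put $\chi=1+c^T(YY^T+\gamma I)^{-1}c$ and $M=(Y,c)$. Then $f_\gamma(M)=f_\gamma(Y)+\log\chi$. The Schur complement of $Y^TY+\gamma I$ in $M^TM+\gamma I$ is $\gamma\chi$. Appending the row $(b^T,s)$ to $M$ thus adds

$$\log\gamma+\log\Big(1+b^T(Y^TY+\gamma I)^{-1}b+\frac{(s-s_*)^2}{\gamma\chi}\Big),$$

and so $f_\gamma(B)=f_\gamma(Y)+\log((s-s_*)^2+\omega)$.

(ii) The appended column is now $B\xi$ for a unique $\xi$ in the row space of $B$. Appending it multiplies $\operatorname{vol}_\rho^2$ by $1+\|\xi\|^2$. From $(b^T,s)\xi=A$ we obtain $\|\xi\|^2\ge A^2/(\|b\|^2+s^2)$, with equality exactly if $\xi^T$ is a multiple of $(b^T,s)$. The last row is treated in the same way. ∎

**Proof of Lemma 11** Here $s_*=bce/(\gamma+e^2)\in(0,1]$ and $\omega\ge\gamma$, and both extend analytically to $\gamma=0$. Write $g(s)=g_\gamma(e,s)$, $d=s-s_*$ and $\zeta=\gamma+s^2$. Then

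$$\tfrac12g'(s)=\frac d{d^2+\omega}-s\psi(\zeta),\qquad\psi(\zeta)=\frac{A^2}{(\zeta+b^2)(\zeta+b^2+A^2)}+\frac{D^2}{(\zeta+c^2)(\zeta+c^2+D^2)} .$$

For $\gamma\ge0$, we work on the interval $I_\gamma=\{s\ge0\mid\zeta\ge L^2/2\}$, on which $\zeta\ge72K^4$. If $d\le0$, then $g'<0$. If $d>0$, then $g'$ has the sign of $1-\Xi$, where

$$\Xi:=\psi(\zeta)\,s\,(d^2+\omega)/d .$$

*$\Xi$ has a negative derivative.* We have

$$(\log\Xi)'=2s\frac{\psi'}\psi-\frac{s_*}{sd}+\frac{2d}{d^2+\omega},\qquad\frac{\psi'}{\psi}\le-\frac1{\zeta+1}-\frac1{\zeta+1+K^2L^2}\le-\frac1{\zeta+1}-\frac1{4K^2\zeta},$$

as well as

$$\frac{2d}{d^2+\omega}\le\frac{2d}{d^2+\gamma}=\frac{2s}\zeta+\frac{2s_*(sd-\gamma)}{(d^2+\gamma)\zeta}.$$

The last term is nonpositive if $s^2\le\gamma$. Otherwise $s^2>\zeta/2\ge36$, the term is at most $2s_*/(sd)$, and $s_*/(sd)\le1.2/s^2\le2s\cdot1.7\,\zeta^{-3/2}$. In both cases,

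$$\frac{(\log\Xi)'}{2s}\le\frac1{\zeta^2}+\frac{1.7}{\zeta^{3/2}}-\frac1{4K^2\zeta}\le\frac2{\zeta^{3/2}}-\frac1{4K^2\zeta}<0,$$

because $\sqrt\zeta>8K^2$.

*$g'$ changes sign.* At the left endpoint of $I_\gamma$, either $d\le0$, or $\zeta=L^2/2$ and

$$\Xi\ge\psi(\zeta)(sd+\gamma)\ge\frac{4\zeta(\zeta-\sqrt\zeta)}{(\zeta+1)(3\zeta+1)}>1 .$$

So $g'<0$ there, whereas $\Xi\to0$ as $s\to\infty$.

Hence $g'$ has exactly one zero $s(\gamma)$ in $I_\gamma$. It is interior, satisfies $g''>0$, and is therefore smooth in $\gamma\in[0,\infty)$. For fixed $s>0$ we have $\Xi\to0$ as $\gamma\to\infty$, so $s(\gamma)\to0$. By (5), $x$, $t$ and $z$ tend to zero as well. This gives the branch, and $Z(\gamma)=Z+O(\gamma)$.

At $\gamma=0$ we have $\det B=-ed\ne0$, and (5) shows that $Z$ has rank two. By Lemma 8(ii), nearby rank-two completions satisfy $\operatorname{vol}_2^2\ge\exp g_0(e,s)$, with equality only for (5). So $Z$ is a trap.

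Finally, $1=\Xi\le(A^2+D^2)/s^2$ at $\gamma=0$ and $s=s(0)$. Thus $L/\sqrt2\le s(0)\le\sqrt2KL$. If $e\le1$, then (5) bounds all entries of $Z$ by a multiple of $L$ that depends only on $K$. ∎
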